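# The Price of Ignoring the Deadline in MaxScore Algorithm Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MaxScore problem, randomized algorithms are run repeatedly on a set of problem instances under one time limit, and each instance contributes its best score. The greedy schemes used in practice do not plan for the time limit. How well can any such *deadline-oblivious* policy do?

We show that none can guarantee more than √3/2 ≈ 0.866 of the optimum, even with known distributions and unit runtimes. Deterministic index rules, such as greedy expected improvement, cannot guarantee more than 3/4. Conversely, for independent instances with bounded runtimes, a randomized deadline-oblivious policy obtains 0.82 − o(1) of the optimum as the optimum grows large relative to the largest single score. This holds even for unknown distributions with a known finite prior. In the same limit, with known distributions, the least slowdown at which such a policy can match the optimum is exactly e.

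## 1 Introduction

Algorithm selection asks how to divide limited computation among several algorithms for the same task (Rice 1976). Shperberg, Shimony, and Yehezkel (2019) introduced a version, MaxScore, in which one time limit covers many problem instances. Following their Angry Birds application, we call the instances *levels* and the algorithms *agents*. Any agent may be run on any level repeatedly, and each level contributes the best score seen on it.

Their paper offers two kinds of solution. Dynamic programming is optimal for known distributions, but takes time exponential in the number of levels. Greedy schemes are fast, and the one based on expected improvement was close to optimal in their experiments.

The two kinds also differ in how they use the time limit. The dynamic program plans for it. The greedy schemes consult it only to judge whether the next run will finish, so with unit runtimes they do not depend on it at all. For unit runtimes and known distributions, the best published guarantee we know for a deadline-oblivious policy is 1 − 1/e ≈ 0.632. Greedy expected improvement inherits this bound from stochastic submodular maximization (Asadpour and Nazerzadeh 2016; Golovin and Krause 2011). We ask how far a better scheme of this kind could go.

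After stating the model (Section 2), we construct instances on which every deadline-oblivious policy falls to about √3/2 of the optimum at some deadline, however much computation it uses (Section 3). For deterministic index rules the limit is 3/4. We then consider problems that are *large*, in the sense that the optimum far exceeds the score of any one level. With known distributions and bounded runtimes, a factor e more time is necessary and sufficient to match the optimum asymptotically (Section 3).

Finally, we give a randomized policy that asymptotically obtains 0.82 of the optimum on large problems with no extra time (Section 4). Its guarantee exceeds that of every deterministic index rule, and extends to unknown distributions with a finite prior. The best ratio on large problems therefore lies between 0.82 and √3/2. We do not close this gap.

## 2 Formal Problem Statement

A MaxScore problem consists of $N$ levels, a finite set of agents, a deadline $T$, and a performance model. A policy repeatedly selects an agent and a level, and observes the score and runtime of that run. Runs cannot be interrupted. The score of a level is the largest score among its runs completed by time $T$, or 0 if there are none.

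Let $V_\pi(T)$ be the expected sum of the level scores under policy $\pi$, and let $\mathrm{OPT}(T)$ be its maximum over policies that know $T$. A policy is *deadline-oblivious*, or just *oblivious*, if it is not given $T$. It may know everything else about the problem, randomize, and use its whole history.

### Performance Models

Levels are independent. Each has a hidden *type*, drawn from a known prior on a finite set. Given the type, runs on the level are independent, and each agent's (score, runtime) pair has a fixed distribution with finite support. We distinguish two cases:

1. **Known IID:** each level has only one possible type.
2. **Unknown distributions:** the priors are arbitrary. This includes the mixture model of Shperberg, Shimony, and Yehezkel (2019, Section 5).

Scores lie in $[0,H]$ and runtimes in $[1,R]$. When $\mathrm{OPT}(T)>0$, define
$$\delta(T)=\frac{RH}{\mathrm{OPT}(T)}.$$
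Large problems are those with small $\delta(T)$. Our guarantees have an error term that vanishes with $\delta(T)$, and our impossibility results hold with $\delta(T)$ arbitrarily small.

The impossibility results use only *win-or-lose* agents. Such an agent takes unit time, wins a prize $h$ with known probability $p$, and otherwise scores 0. If it is available on all $N$ levels, then
$$\mathrm{OPT}(\lfloor N/p\rfloor)\ \ge\ h\,(N-2\sqrt N).\tag{1}$$
To see this, run it on one level until it wins, then move to the next. The number of levels won is $\min(N,B)$, where $B$ is binomial with mean within 1 of $N$ and variance at most $N$.

## 3 Analysis: Known IID Case

We begin with limits on oblivious policies, and then turn to algorithms.

### Lower Bounds: Restricted Versions

Two agents already create a conflict between deadlines. Suppose that on every level A always scores 1, while B scores 2 with probability 1/3. Then $\mathrm{OPT}(N)=N$ and $\mathrm{OPT}(3N)\approx 2N$.

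Let $fN$ be the expected number of runs of A among the first $N$ runs of an oblivious policy. Its score at time $N$ is at most $N(2+f)/3$. By time $3N$, B has won at most $N-fN/3$ times in expectation, so the score is at most $2N(1-f/6)$. Whatever $f$ is, one of the two ratios is at most about 8/9.

A geometric sequence of agents does more damage (proofs of the next two theorems are in the appendix).

**Theorem 1.** *For every $\eta>0$ there is a finite set of win-or-lose agents with the following property. On sufficiently many identical levels, every oblivious policy $\pi$ has a deadline $T$ with $\delta(T)\le\eta$ and*
$$V_\pi(T)\le\left(\tfrac{\sqrt3}{2}+\eta\right)\mathrm{OPT}(T).$$

Extra time does not remove the loss until it reaches a factor e.

**Theorem 2.** *For every $1\le c<e$ there are $\gamma>0$ and a finite set of win-or-lose agents with the following property. For every $\eta>0$, on sufficiently many identical levels, every oblivious policy $\pi$ has a deadline $T$ with $\delta(T)\le\eta$ and $V_\pi(cT)\le(1-\gamma)\,\mathrm{OPT}(T)$.*

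Greedy schemes face a lower limit. For unit runtimes, a deterministic *index rule* gives each (agent, level) pair a number $J(F,x)$, depending only on the pair's score distribution $F$ and the level's current score $x$. It runs a pair of largest index, with ties going to the agent listed first. Score Greedy, Rate Greedy and their improved versions (Shperberg, Shimony, and Yehezkel 2019) all have this form.

**Theorem 3.** *For every index rule $\pi$ and every $\eta>0$, there is a problem with two win-or-lose agents in which $\delta(T)\le\eta$ and $V_\pi(T)\le(3/4+\eta)\,\mathrm{OPT}(T)$.*

*Proof.* For $k\ge0$, let agent $F_k$ win $2^k$ with probability $p_k=(2+\eta)^{-k}$. We use $N$ identical levels, with $N$ large.

Suppose that $J(F_k,0)\ge J(F_{k+1},0)$ for some $k$. Take these two agents, list $F_k$ first, and let $T=\lfloor N/p_{k+1}\rfloor$. The rule runs $F_{k+1}$ on a level only after $F_k$ has won there, so each win of $F_{k+1}$ adds at most $2^k$.

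Let $m\le N$ be the expected number of levels won by $F_k$. This takes at least $m/p_k$ runs in expectation, so $F_{k+1}$ has at most $N-m/(2+\eta)$ expected wins. Hence
$$V_\pi(T)\le 2^k\left(m+N-\frac m{2+\eta}\right)\le 2^{k+1}N\left(1-\frac1{4+2\eta}\right),$$
and (1) gives the claim.

Otherwise $J(F_k,0)$ is strictly increasing in $k$. Take $F_0$ and an agent $F_k$ with $2^kp_k\le1/2$, and let $T=N$. The rule never runs $F_0$ on a level with score 0, so $F_0$ never adds anything. Thus $V_\pi(N)\le N/2$, while $\mathrm{OPT}(N)\ge N$. □

### Approximation Algorithms

Our policies put a price on time and treat the levels separately, as in the Lagrangian relaxation of Whittle (1988). Everything up to and including Lemma 1 applies to unknown distributions as well.

A *strategy* for level $l$ adaptively runs agents on that level and eventually stops. For a price $\mu>0$, let
$$z_l(\mu)=\sup_{\text{strategies}}\Big(E[\text{best score}]-\mu\,E[\text{time used}]\Big).$$
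This function is convex, nonnegative and nonincreasing, and it vanishes for $\mu\ge H$.

By independence, the restriction of any policy to one level is a randomized strategy. A policy uses time at most $T+R$, counting the run that overshoots the deadline. Therefore, for every $\mu>0$,
$$\mathrm{OPT}(T)\le\mu\,(T+R)+\sum_l z_l(\mu).\tag{2}$$

In a *list policy*, each level independently draws a list of *jobs* before play begins. A job is a strategy together with a priority in $(0,H]$. Only finitely many jobs lie above any positive priority. Jobs are executed to completion in decreasing order of priority, and each ignores the results of earlier jobs. Ties between levels are broken by independent uniform tags in $[0,1]$, smallest first. If no runs remain, play continues arbitrarily. Such a policy is oblivious.

Let $X_l(\lambda)$ be the total time, and $S_l(\lambda)$ the best score, of the jobs on level $l$ with priority at least $\lambda$. The next lemma, proved in the appendix, turns a guarantee at every price into a guarantee at every deadline.

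**Lemma 1.** *Let $0<\rho\le1\le c$. Suppose that a list policy $\pi$ satisfies, for all $l$ and all $\lambda>0$,*
$$E S_l(\lambda)-\frac\lambda c\,E X_l(\lambda)\ \ge\ \rho\, z_l(\lambda/\rho),\tag{3}$$
$$E[X_l(\lambda)^2]\ \le\ \frac{11RH}{\lambda}\,E X_l(\lambda)\ <\ \infty.\tag{4}$$
*Then $V_\pi(cT)\ge\big(\rho-17\,\delta(T)^{1/4}\big)\mathrm{OPT}(T)$ whenever $\mathrm{OPT}(T)>0$.*

To check (4), we use the following observation. Let $X=\sum_i t_i$ be the total time of a sequence of runs. Suppose that after each run the conditional expected remaining time is at most $M$. Expanding $X^2=\sum_i t_i^2+2\sum_i t_i\sum_{j>i}t_j$ gives
$$E[X^2]\le(R+2M)\,EX.\tag{5}$$

For known distributions, $z_l$ is given by the reservation-value rule of Weitzman (1979). Write $Y_a$ and $t_a$ for the score and runtime of agent $a$ on level $l$. Let $\zeta\ge0$ be least such that $E(Y_a-\zeta)^+\le\mu Et_a$ for all $a$. The best score is at most $\zeta$ plus the sum of the excesses over $\zeta$, so $z_l(\mu)\le\zeta$. If $\zeta>0$, equality is attained by repeating an agent whose constraint is tight until its score exceeds $\zeta$.

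Thus we need only consider doing nothing and the polynomially many strategies of the form "repeat agent $a$ until it scores at least $y$".

**Theorem 4.** *In the known IID case there is an oblivious policy $\pi$ such that, whenever $\mathrm{OPT}(T)>0$,*
$$V_\pi(eT)\ge\big(1-17\,\delta(T)^{1/4}\big)\mathrm{OPT}(T).$$

*Proof.* We apply randomized online bidding (Chrobak et al. 2008) independently on each level. Fix a level with $z_l\not\equiv0$; other levels need no jobs. The function $z_l$ is piecewise linear, with breakpoints $H\ge\mu_1>\dots>\mu_n>\mu_{n+1}=0$. On $(\mu_{i+1},\mu_i]$ it equals $h_i-\mu\tau_i$, where $h_i$ and $\tau_i$ are the expected score and time of a repetition strategy. Both increase with $i$. Put $\tau_{n+1}=\infty$.

Draw $U$ uniformly from $[0,1)$. Keep strategy $i$ if $[\tau_i,\tau_{i+1})$ contains a point of the grid $\{e^{k+U}:k\in\mathbb Z\}$. Give it priority $\mu_{i'+1}$, where $i'$ is the previous kept index, or 0 if there is none.

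For $\lambda>\mu_1$, both (3) and (4) are trivial. For $\lambda\in(\mu_{i+1},\mu_i]$, the jobs of priority at least $\lambda$ are the kept strategies up to and including the first one with index at least $i$. Hence $ES_l(\lambda)\ge h_i$.

Let $G$ be the first grid point at or above $\tau_i$. The expected times of these jobs are bounded by distinct grid points no larger than $G$, so they sum to at most $Ge/(e-1)$. Since $\ln(G/\tau_i)$ is uniform on $[0,1)$, we have $EG=(e-1)\tau_i$. Thus $EX_l(\lambda)\le e\tau_i$, which gives (3) with $\rho=1$ and $c=e$.

Finally, $\lambda\tau_i\le h_i\le H$, so $Ge/(e-1)\le5H/\lambda$ for every $U$. Repetition strategies are memoryless, so (5) applies with $M=5H/\lambda$. As $\lambda\le H$ and $R\ge1$, this gives (4). Lemma 1 completes the proof. □

## 4 Unknown Distributions

Without extra time, a policy must balance two losses. If it revisits a level often, later jobs overwrite the scores that earlier jobs paid for. If it revisits the level rarely, it misses cheap improvements. We balance these with a random grid of *prices*, in place of the grid of times used above. The argument uses only convexity of $z_l$ and a bound on remaining time, so it covers both performance models.

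Let $\sigma_l(\mu)$ be a strategy attaining $z_l(\mu)$, with ties between optimal actions broken in a fixed order. Such a strategy exists because actions and outcomes are finite, the reward is bounded, and every step costs at least $\mu$.

The **price grid policy** uses the constant $L=0.865$. Each level draws $U$ uniformly from $[0,1)$ and sets
$$\mu_k=He^{-L(k+U)},\qquad k=0,1,2,\dots$$
Its $k$-th job is $\sigma_l(\mu_k)$, with priority $\mu_k$.

**Theorem 5.** *For known or unknown distributions as in Section 2, whenever $\mathrm{OPT}(T)>0$, the price grid policy satisfies*
$$V_\pi(T)\ge\big(0.82-17\,\delta(T)^{1/4}\big)\mathrm{OPT}(T).$$

*Proof.* We check Lemma 1 with $\rho=0.82$ and $c=1$. Fix a level and drop its subscript. We may assume $\lambda\le H$.

Since $z$ is convex and vanishes on $[H,\infty)$, its second derivative is a nonnegative measure $m$ on $(0,H]$, and
$$z(\mu)=\int(r-\mu)^+\,dm(r).$$
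Let $h(\mu)$ and $\tau(\mu)$ be the expected score and time of $\sigma(\mu)$. The line $\mu'\mapsto h(\mu)-\mu'\tau(\mu)$ supports $z$ at $\mu$. So, for all but countably many $\mu$,
$$\tau(\mu)=\int_{r>\mu}dm(r),\qquad h(\mu)=\int_{r>\mu}r\,dm(r).$$
The grid almost surely avoids the exceptions. Each job ignores earlier results, so given $U$, job $k$ has expected score $h(\mu_k)$ and expected time $\tau(\mu_k)$. This is true even though the jobs share a hidden type.

For $\lambda<r\le H$, put $s=\ln(r/\lambda)$. The number of grid prices in $[\lambda,r)$ has mean $s/L$, and is positive with probability $\min(1,s/L)$. Count the time of every job with priority at least $\lambda$, but only the score of the last one. This gives
$$EX(\lambda)=\int_{r>\lambda}\frac sL\,dm(r),\qquad ES(\lambda)\ge\int_{r>\lambda}r\min\Big(1,\frac sL\Big)dm(r).$$
Also $\rho z(\lambda/\rho)=\int(\rho r-\lambda)^+dm(r)$. Dividing the integrands by $r$, we see that (3) follows from
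$$\min\Big(1,\frac sL\Big)-\frac sL\,e^{-s}\ \ge\ (\rho-e^{-s})^+\qquad(s\ge0).\tag{6}$$

For $s\le L$, the left side is nonnegative, and it remains to show
$$(1-s/L)(1-e^{-s})\le0.18.$$
By $1-e^{-s}\le2s/(2+s)$, it suffices that $(2/L)s^2-1.82s+0.36\ge0$. This holds because the discriminant $3.3124-2.88/L$ is negative.

For $s\ge L$, we have $e^{-s}<\rho$, and (6) becomes
$$(s/L-1)e^{-s}\le0.18.$$
The left side is largest at $s=L+1$, where it equals $e^{-L-1}/L<0.1791$. This proves (3).

For (4), condition on $U$ and let $D_k$ be the duration of job $k$. After any history of its own, the job's expected remaining time is at most $H/\mu_k$, since otherwise stopping would be better. By (5), $\mu_kE[D_k^2]\le3RH\,ED_k$. The Cauchy–Schwarz inequality gives
$$X(\lambda)^2\le\Big(\sum_{\mu_k\ge\lambda}\frac1{\mu_k}\Big)\Big(\sum_{\mu_k\ge\lambda}\mu_kD_k^2\Big).$$
The first factor is at most $1/(\lambda(1-e^{-L}))\le2/\lambda$. Hence $E[X(\lambda)^2]\le(6RH/\lambda)EX(\lambda)$, which is finite. □

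For known distributions, each job requires only a reservation-value computation. For unknown distributions, it requires solving a single-level stopping problem with a hidden type, and we make no claim of efficiency there.

## 5 Discussion

On large MaxScore problems, the worst-case cost of ignoring the deadline is between about 13.4% and 18% of the score. Deterministic index rules lose at least 25% in the worst case. Greedy expected improvement can therefore be beaten without planning for the deadline, but a worst-case guarantee close to 1 requires such planning.

The closest line of work concerns turning contract algorithms into interruptible ones. Russell and Zilberstein (1991) did this with a slowdown of 4, and Zilberstein, Charpillet, and Chassaing (2003) studied optimal schedules. The constant e and the randomly shifted geometric grid are familiar from online bidding, where Chrobak et al. (2008) prove matching bounds. Theorems 2 and 4 transfer that constant to MaxScore, and Lemma 2 below is a weighted version of the same kind of duality argument. Theorems 1 and 5 concern a different measure, in which there is no extra time and a level that falls short receives partial credit.

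Approximating every budget with one solution is also the subject of incremental maximization (Bernstein et al. 2022) and of robust matchings. For the latter, Matuschke, Skutella, and Soto (2018) round weights to a randomly shifted grid, which is similar in spirit to our price grid. For a single level, Nishihara, Lopez-Paz, and Bottou (2016) observe that the best agent depends on the horizon. Their lower bound concerns the cost of learning the distributions, whereas ours hold when the distributions are known.

Two questions remain open. The first is whether √3/2 is attainable on large problems. The second is the best ratio for a small number of levels. Our constructions use many levels, and the error terms in Theorems 4 and 5 are too large to say anything about a competition with four or eight.

## Appendix: Proofs of Theorems 1 and 2

Both proofs use $N$ identical levels and $K$ win-or-lose agents. Agent $j\in\{1,\dots,K\}$ wins with probability $\alpha^{-j}$, where $\alpha>1$. The deadlines are $T_i=\lfloor N\alpha^i\rfloor$ for $1\le i\le K$. By (1), for fixed agents with positive prizes, every $\delta(T_i)$ tends to 0 as $N$ grows.

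Fix $c\ge1$ and an oblivious policy. Choose a level uniformly at random, and let $W_i$ be the set of agents that have won on it by time $cT_i$. One execution of the policy serves all deadlines, so $W_1\subseteq\dots\subseteq W_K$.

**Lemma 2.** *Let $\varphi:\mathbb Z\to[0,\infty)$ vanish on the negative integers, and suppose that $\sum_{t=0}^d\varphi(t)\le C\alpha^d$ for all $d\ge0$. Then, whatever the prizes, some $i$ satisfies*
$$E\sum_{j\in W_i}\varphi(j-i)\ \le\ Cc\Big(1-\frac1\alpha\Big)+\frac{C}{(\alpha-1)K}.$$

*Proof.* Up to time $cT_i$, the expected number of runs of agent $j$ is $\alpha^j$ times its expected number of wins. Summing over agents gives $N\,E\sum_{j\in W_i}\alpha^j\le cT_i$, and so
$$E\sum_{j\in W_i}\alpha^{j-i}\le c.\tag{7}$$
If $j$ first appears in $W_s$, then
$$\sum_{i=s}^K\varphi(j-i)\ \le\ C\alpha^{j-s}\ =\ C\Big(1-\frac1\alpha\Big)\sum_{i=s}^K\alpha^{j-i}+C\alpha^{j-K-1}.$$
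Sum this over $j\in W_K$. The last terms total at most $C/(\alpha-1)$. Taking expectations and using (7),
$$\sum_{i=1}^K E\sum_{j\in W_i}\varphi(j-i)\le KCc\Big(1-\frac1\alpha\Big)+\frac C{\alpha-1}.$$
Some term on the left is at most the average. □

**Proof of Theorem 1.** Let $\beta>1$ and $\alpha=\beta+2$, give agent $j$ the prize $\beta^j$, and take $c=1$. For $t\ge0$, set $\varphi(t)=\beta^t-1/\beta$.

Since $\beta^t\ge1$, we have $\varphi(t+1)\le(\beta+1)\varphi(t)$. The partial sums $\Phi_d=\sum_{t=0}^d\varphi(t)$ therefore satisfy
$$\Phi_{d+1}\le\varphi(0)+(\beta+1)\Phi_d\le\alpha\Phi_d.$$
So Lemma 2 applies with $C=1-1/\beta$.

The score of the chosen level at time $T_i$ is at most
$$\beta^i\Big(\frac1\beta+\sum_{j\in W_i}\varphi(j-i)\Big).$$
Indeed, the first term covers every prize below $\beta^i$. A prize $\beta^j$ with $j\ge i$ is covered by the first term together with its own summand. For the index $i$ given by Lemma 2,
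$$\frac{V_\pi(T_i)}{N\beta^i}\le\frac1\beta+\Big(1-\frac1\beta\Big)\Big(1-\frac1\alpha\Big)+\frac1K=1-\frac{\beta-1}{\beta(\beta+2)}+\frac1K.$$
At $\beta=1+\sqrt3$, the right side is $\sqrt3/2+1/K$. By (1), $\mathrm{OPT}(T_i)\ge\beta^i(N-2\sqrt N)$. Take $K$, and then $N$, sufficiently large. □

Integer data give almost the same bound: prizes $3^j$ and probabilities $5^{-j}$ yield 13/15.

**Proof of Theorem 2.** Let $\varphi(t)=1$ for $t\ge0$. From $e^x\ge ex$ we get $d+1\le\alpha^{d+1}/(e\ln\alpha)$, so Lemma 2 applies with $C=\alpha/(e\ln\alpha)$. For some $i$, the probability that $W_i$ contains an agent $j\ge i$ is then at most
$$\frac ce\cdot\frac{\alpha-1}{\ln\alpha}+\frac{C}{(\alpha-1)K}.$$
Since $c<e$, we can choose $\alpha$ close to 1, and then $K$ large, so that this is at most $1-3\theta$ for some $\theta\in(0,1/3)$. These choices do not depend on the prizes or the policy.

Give agent $j$ the prize $1-\theta^j$. At time $cT_i$, the chosen level scores at most $1-\theta^{i-1}$ with probability at least $3\theta$. Hence $V_\pi(cT_i)\le N(1-3\theta^i)$. For large $N$, (1) gives $\mathrm{OPT}(T_i)\ge N(1-2\theta^i)$. The ratio is at most $1-\theta^i$, so $\gamma=\theta^K$ works. □

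## Appendix: Proof of Lemma 1

Write $O=\mathrm{OPT}(T)$, $\delta=\delta(T)$ and $\varepsilon=\delta^{1/4}$. We may assume $\varepsilon<1/17$. Since $O\le HT$ and $R\ge1$, we have $R\le\varepsilon T$ and $H\le\varepsilon O$.

A *prefix at price $\lambda$* consists of all jobs of priority above $\lambda$, together with the jobs of priority exactly $\lambda$ on levels whose tag is at most a fixed $u\in[0,1]$. It is an initial part of the execution. The (time, score) pairs that the levels contribute to it are independent.

These pairs satisfy (3) and (4). For $u=1$ this is the hypothesis. For $u=0$ it follows by letting the price decrease to $\lambda$, and for other $u$ it follows by linearity.

Let $X$ and $S$ be the total time and score of a prefix, and put $v=ES$. Summing (3) and applying (2) with $\mu=\lambda/\rho$ gives
$$v\ge\frac\lambda c\,EX+Z,\qquad \rho O\le\lambda(T+R)+Z,\tag{8}$$
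where $Z=\rho\sum_l z_l(\lambda/\rho)\ge0$.

Let $\lambda_0=\varepsilon O/T$. We choose a prefix as follows.

1. If the prefix with $\lambda=\lambda_0$ and $u=1$ has $EX\le(1-\varepsilon)cT$, choose it. By (8), $v\ge\rho O-\lambda_0(T+R)\ge(\rho-2\varepsilon)O$.
2. Otherwise, choose a prefix with $\lambda\ge\lambda_0$ and $EX=(1-\varepsilon)cT$. One exists because $EX$ is monotone in $\lambda$, vanishes for $\lambda>H$, and has its jumps filled by varying $u$. Since $(1-\varepsilon)T\ge(1-2\varepsilon)(T+R)$, (8) gives $v\ge(1-2\varepsilon)\rho O$.

In both cases $\lambda\ge\lambda_0$, $EX\le(1-\varepsilon)cT$ and $v\ge(\rho-2\varepsilon)O$.

By independence and (4), $\mathrm{Var}\,X\le11RHcT/\lambda$. Chebyshev's inequality gives
$$\Pr(X>cT)\le\frac{11RH}{\lambda\varepsilon^2cT}\le\frac{11\delta}{\varepsilon^3}=11\varepsilon.$$
Level scores lie in $[0,H]$, so $\mathrm{Var}\,S\le Hv$. By Cauchy–Schwarz,
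$$E\big[S\,\mathbf 1_{X>cT}\big]\le11\varepsilon v+\sqrt{11\varepsilon Hv}\le12\varepsilon v+3H.$$
When $X\le cT$, the whole prefix finishes in time. Therefore
$$V_\pi(cT)\ge(1-12\varepsilon)v-3H\ge(\rho-17\varepsilon)\,O.\qquad\square$$
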